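\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\hel}{\operatorname{hel}}
\newcommand{\capa}{\operatorname{cap}}

\title{Worst-case limits on optimizing and certifying\\
one stage of the laser method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We prove worst-case limits on the search and certification procedure
with which Zadeh obtained $\omega<2.37115924$. They concern the root
extraction stage on the shape triangle $i+j+k=n$, as the recursion level
$\ell=\log_2n$ grows. First, we construct a rational distribution with
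zero entropy penalty and retained exponent $\ell-O(\log\ell)$ for which
rational entropy-dual factors of $2^{cn}$ bits certify at most
$O(\log\ell)$. This length is optimal up to the constant $c>0$. Second,
when the allowed shapes and their values are prescribed and the
distribution is optimized together with the factors, factors of
$2^{n^\gamma}$ bits can still miss the optimum by a constant, for each
$\gamma<1/4$. Third, approximating that optimum within a small absolute
constant is NP-hard. The last two families occur in the
Coppersmith--Winograd objective for suitably fixed descendant parameters,
outside Zadeh's symmetric subfamily. The first construction also gives an
exponential diameter bound for three-dimensional array scaling at accuracy
$1/3$, where the bound of Franks and Reichenbach needs exponentially small
error. We do not bound the best exponent obtainable from the
Coppersmith--Winograd tensor.
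\end{abstract}

\section{Introduction}

We show that one extraction stage of the laser method can be intractable
to optimize, and can need exponentially long rational factors to certify.
Both obstructions occur on the triangular set of shapes that underlies
the powers of the Coppersmith--Winograd tensor~\cite{cw}.

Logarithms and entropies are binary. At recursion level $\ell$, put
$n=2^\ell$ and
\[
 D_n=\{s\in\mathbb Z_{\geq0}^3:s_X+s_Y+s_Z=n\}.
\]
The \emph{penalty} of a distribution $\alpha$ on $D_n$ is
$P(\alpha)=H^{\max}(\alpha)-H(\alpha)$, where $H^{\max}(\alpha)$ is the
largest entropy of a distribution on $D_n$ with marginals
$\alpha_X,\alpha_Y,\alpha_Z$. If $\alpha$ is supported on shapes with
positive coordinates, the root stage of combination-loss
analysis~\cite{dwz,advxxz,dupont} retains the exponent
\begin{equation}
 R(\alpha)=\min\{H(\alpha_X)-P(\alpha),\,H(\alpha_Y),\,H(\alpha_Z)\}
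 \leq\log(n+1).
 \label{eq:roles}
\end{equation}

Zadeh~\cite{zadeh} certifies the penalty by positive
\emph{entropy-dual factors} $f_X,f_Y,f_Z$ on $\{0,\dots,n\}$. Let $\pi_f$
be the distribution on $D_n$ proportional to $f_X(s_X)f_Y(s_Y)f_Z(s_Z)$.
His certified penalty is the relative entropy
\[
 \widehat P(\alpha;f)=\KL(\alpha\|\pi_f),
\]
whose infimum over $f$ is $P(\alpha)$ by convex duality. We write
$R(\alpha;f)$ for \eqref{eq:roles} with $\widehat P$ in place of $P$.
Zadeh optimizes the distributions and factors together by a local method.
He then exports the factors as rationals of unrestricted length, noting
that clipping them could weaken the bound. At level four this gives
$\omega<2.37115924$, without a certificate of global optimality.

The numerical bound has been surpassed: preprints of OpenAI give
$\omega<2.371055$ over every field~\cite{staggered} and $\omega\leq9/4$
over $\mathbb C$~\cite{ninefourths}. We therefore ask how far the
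procedure itself can be improved. Do short factors always suffice? Can
the local search be replaced by an efficient global one, or supplemented
by a short proof of near-optimality?

Call $f$ \emph{$b$-bounded} if its entries lie in $[2^{-b},2^b]$. Rational
factors whose numerators and denominators have at most $b$ bits are
$b$-bounded.

\begin{theorem}
\label{thm:fixed}
There are absolute constants $c,C>0$ such that, for every sufficiently
large $\ell$, some distribution $\alpha$ on the positive shapes of $D_n$,
with rational probabilities of $O(n)$ bits, satisfies
\[
 P(\alpha)=0,\qquad R(\alpha)\geq\ell-C\log\ell,
\]
while $R(\alpha;f)\leq C\log\ell$ for every $2^{cn}$-bounded $f$.
\end{theorem}

Thus the stage retains almost the largest possible exponent, and short
factors certify almost none of it. Conversely, $2^{O(n)}\log(2/\varepsilon)$
bits always give accuracy $\varepsilon\leq1$ (Lemma~\ref{lem:upper}). The
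worst-case length is therefore $2^{\Theta(n)}$ at every accuracy from a
fixed constant up to $\ell-O(\log\ell)$.

An optimizer might avoid a difficult distribution by moving to another
one. To account for this, define a \emph{stage instance} to be a nonempty
set $G\subseteq D_n$ of positive shapes with integer values
$1\leq V_s\leq n+1$. For $\alpha$ supported on $G$, put
\begin{equation}
 \Phi(\alpha;f)=R(\alpha;f)+\frac13\sum_{s\in G}\alpha(s)\log V_s,
 \qquad \OPT=\sup_{\alpha,f}\Phi(\alpha;f).
 \label{eq:objective}
\end{equation}
The linear term represents the contribution of the constituents. The
penalty is still taken over all of $D_n$.

\begin{theorem}
\label{thm:joint}
For each $0<\gamma<1/4$ there is $\varepsilon_\gamma>0$ such that, for
every sufficiently large $\ell$, some stage instance satisfies
\[
 \Phi(\alpha;f)\leq\OPT-\varepsilon_\gamma
\]
for all $\alpha$ on $G$ and all $2^{n^\gamma}$-bounded $f$. One may take
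$\varepsilon_{1/8}=1/20000$.
\end{theorem}

\begin{theorem}
\label{thm:hard}
There is an absolute $\varepsilon_0>0$ such that approximating $\OPT$
within additive error $\varepsilon_0$ is NP-hard for stage instances, even
with $n$ given in unary. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound
polynomial-time verifier has, for every instance, a polynomial-size
certificate of an upper bound within $\varepsilon_0$ of $\OPT$.
\end{theorem}

Theorems~\ref{thm:joint} and~\ref{thm:hard} also hold when the minimum in
\eqref{eq:roles} is replaced by the average of the three roles, the search
surrogate of~\cite{zadeh}. Balancing the roles therefore removes neither
obstruction. Proposition~\ref{prop:cw} realizes these instances in the
Coppersmith--Winograd objective with suitably fixed descendants.

The barriers of Ambainis, Filmus, and Le Gall~\cite{afl} and
Alman~\cite{alman} bound the exponent that a method can reach, whereas our
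results bound the cost of finding and certifying its parameters. The
nonconvexity of that search is well known~\cite{legall,avw,dupont}, but we
know of no earlier hardness theorem for it.

The closest work on the size of dual solutions is by Straszak and
Vishnoi~\cite{sv} and Franks and Reichenbach~\cite{fr}; see
Table~\ref{tab:bounds}. For a nonnegative $N\times N\times N$ array $p$,
the latter study
\[
 F_p(x,y,z)=\sum_{i,j,k}p_{ijk}\,e^{x_i+y_j+z_k-\bar x-\bar y-\bar z},
 \qquad \capa(p)=\inf F_p,
\]
where bars denote averages. They construct an array of sum $1$ and
capacity $1/2$ whose $\varepsilon$-approximate minimizers have exponential
norm, provided $\varepsilon\leq\exp(-CN^2\log N)$. They suggest that this
restriction is an artifact and ask for a version with larger
$\varepsilon$. Our first construction supplies one, although our arrays
are not sparse and our constant in the exponent is smaller.

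\begin{corollary}
\label{cor:array}
There is $c>0$ such that, for infinitely many $N$, some nonnegative
$N\times N\times N$ array $p$ has sum $1$, rational entries of $O(N)$ bits,
and capacity at least $1/2$, while $F_p(x,y,z)\leq\capa(p)+1/3$ implies
$\|(x,y,z)\|_\infty\geq2^{cN}$.
\end{corollary}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Work & Setting & Permitted error & Norm of log-factors\\
\midrule
Straszak--Vishnoi~\cite{sv} & integer vectors
 & exponentially small & superpolynomial\\
Franks--Reichenbach~\cite{fr} & array scaling
 & $\varepsilon\leq e^{-CN^2\log N}$ & $\Omega(2^{N/3}\log\frac1\varepsilon)$\\
\midrule
Corollary~\ref{cor:array} & array scaling & $1/3$ & $2^{\Omega(N)}$\\
Theorem~\ref{thm:fixed} & $D_n$, $\alpha$ fixed
 & $\log n-O(\log\log n)$ & $2^{\Omega(n)}$\\
Theorem~\ref{thm:joint} & $D_n$, $\alpha$ optimized
 & a constant & $2^{n^\gamma}$, $\gamma<1/4$\\
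\bottomrule
\end{tabular}
\caption{Worst-case lower bounds for approximate entropy duals. The error
is additive in $F_p$ for array scaling, and in the entropy objective
otherwise.}
\label{tab:bounds}
\end{table}

\paragraph{Contributions.}
The proofs have three ingredients.
\begin{enumerate}
\item \textbf{Linear inequalities inside the triangle.}
Four shapes compare two increments of a logarithmic factor. Eight such
comparisons force a difference of increments to double.
\item \textbf{A large entropy gap with almost equal marginals.}
A random walk gives distributions of entropies about $\ell$ and $2\ell$
whose marginals differ at only three points. A chain of comparisons,
packed into a range of length $O(n)$, shrinks that difference
exponentially.
\item \textbf{A simulation that survives optimization.}
A list of comparisons defines a stage instance whose loss measures the
fraction of violated comparisons. This gives both
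Theorem~\ref{thm:joint} and Theorem~\ref{thm:hard}.
\end{enumerate}

Several underlying ideas are established. Quadratic potentials that
isolate a diagonal are used by Strassen~\cite{strassen}. Exponentially
nearly feasible marginals appear in~\cite{fr}, building on work of
Kravtsov. De Loera and Onn~\cite{dlo} encode linear systems in three-way
tables. Acyclic graphs that remain deep after deletions go back to
Erd\H{o}s, Graham, and Szemer\'edi~\cite{egs} and
Schnitger~\cite{schnitger}.

Section~\ref{sec:construction} introduces the comparisons and relates
stage instances to the tensor construction. Section~\ref{sec:structured}
assembles the two families of examples, and Section~\ref{sec:verification}
proves the theorems. The appendix contains the upper bound on factor
length and a graph lemma.

\section{Construction and instance family}
\label{sec:construction}

\subsection{Shapes, labels, and potentials}

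We work with integer triples of sum zero and call their coordinates
\emph{labels}. For $n\geq64$, the map
\begin{equation}
 u\longmapsto(5n/16,\,5n/16,\,6n/16)+4u
 \label{eq:embed}
\end{equation}
sends those with $\|u\|_\infty\leq n/64$ into $D_n$. The images are
\emph{central}, meaning that every coordinate is a multiple of $4$ and is
at least $n/4$. Three labels sum to zero exactly when their images form a
shape. We identify triples with their images.

A \emph{potential} is a function $g(x,y,z)=a(x)+\lambda_Y(y)+\lambda_Z(z)$.
Its sum $\langle\mu,g\rangle$ against a measure $\mu$ depends only on the
marginals of $\mu$. In particular, $g=-\log\pi_f$ is a potential with
$a=-\log f_X$, and
\begin{equation}
 \widehat P(\alpha;f)=\langle\alpha,g\rangle-H(\alpha),\qquad
 \langle\rho,g\rangle\geq H(\rho)
 \label{eq:gibbs}
\end{equation}
for all distributions $\alpha,\rho$ on $D_n$.

\subsection{Comparisons of increments}

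For an interval $I=[i,i+d]$ with integer endpoints and $d\geq1$, write
$a[I]=a(i+d)-a(i)$. A \emph{comparison} $I'\prec I$ involves a different
interval $I'=[i',i'+d]$ of the same length. Its \emph{slack} is
$a[I]-a[I']$, and it is \emph{satisfied} when the slack is positive.

Choose an auxiliary interval $[p,p+d]$ in the $Y$ coordinate. We attach
four triples to the comparison, listed by their first two coordinates:
\[
 \text{good: }(i,p+d),\ (i'+d,p);\qquad
 \text{bad: }(i+d,p),\ (i',p+d).
\]
The good pair and the bad pair use the same two $Y$-labels and the same
two $Z$-labels. Hence every potential satisfies
\begin{equation}
 \sum_{\rm bad}g-\sum_{\rm good}g=a[I]-a[I'].
 \label{eq:slack}
\end{equation}

\begin{lemma}
\label{lem:comparison}
If $a$ satisfies the comparison, then $\lambda_Y,\lambda_Z$ can be chosen
on these four labels so that $g$ is zero on both good triples and positive
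on both bad triples.
\end{lemma}

\begin{proof}
Choose $\Delta=\lambda_Y(p+d)-\lambda_Y(p)$ strictly between $a[I']$ and
$a[I]$, and choose $\lambda_Z$ to make $g$ vanish on the good triples. The
bad triples then have values $a[I]-\Delta$ and $\Delta-a[I']$.
\end{proof}

The \emph{signal} of a pair $(I^+,I^-)$ of equally long intervals is
$K=a[I^+]-a[I^-]$. A \emph{move} introduces a \emph{register} of five new
$X$-labels, which bound four consecutive intervals $J_1,\dots,J_4$ of a
common length $d$. It imposes four comparisons and outputs a new pair,
with signal $K'$. There are two kinds.
\begin{itemize}
\item A \emph{doubling move} takes input intervals of length $d$, imposes
\[
 I^+\prec J_1,\quad I^+\prec J_2,\quad J_3\prec I^-,\quad J_4\prec I^-,
\]
and outputs $(J_1\cup J_2,J_3\cup J_4)$. Its slacks sum to $K'-2K$.
\item A \emph{halving move} takes input intervals of length $2d$, imposes
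\[
 I^+\prec J_1\cup J_2,\quad J_3\cup J_4\prec I^-,\quad
 J_2\prec J_3,\quad J_2\prec J_4,
\]
and outputs $(J_1,J_2)$. Its slacks sum to $K'-K$.
\end{itemize}
Whatever the input increments, $a$ extends to the register so that all
four comparisons are satisfied. For doubling this is immediate. For
halving, choose $a[J_3]$ and $a[J_4]$ sufficiently negative, then $a[J_2]$
smaller than both, and finally $a[J_1]$ large.

\subsection{From stage instances to the exponent objective}

This subsection uses the formulas and notation of
\cite[Section~2]{zadeh}, at an arbitrary level. They prove $\omega<\tau$
when $\widehat E+\tau M$ exceeds the rank cost, where $\widehat E$ is the
total retained exponent and $M$ is the matrix-size exponent. The proofs of
the three theorems do not depend on it.

Suppose the root distribution $\alpha$ uses only positive shapes. Then no
exceptional shape contributes to $\eta_Y$, so $\eta_Y$ is the conditional
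entropy of the $Y$-string given its sum. The second root total is thus
$H(\alpha_Y)$, and the third is likewise $H(\alpha_Z)$. This justifies
\eqref{eq:roles} for every choice of descendants.

\begin{proposition}[Realization]
\label{prop:cw}
Let $q\geq2$, $\tau\geq2$, and $n\geq64$. For every stage instance on
central shapes, the parameters below the root of
$\mathrm{CW}_q^{\otimes n/2}$ can be fixed, within the family
of~\cite{dupont}, so that
\[
 \widehat E+\tau M=\Phi(\alpha;f)+1
\]
for all root distributions $\alpha$ on $G$ and all root factors $f$. Here
the penalties below the root are evaluated exactly; they are zero.
\end{proposition}

\begin{proof}
Write $s\in G$ as a sum of $n/4$ level-two shapes, listed in the order
\[
 (4,0,0),\quad(2,2,0),\quad(0,4,0),\quad(0,0,4).
\]
Centrality lets us do this once with no copies of $(2,2,0)$ and once with
$n/8$ copies. Give each such copy the strings $11,11,00$. Halve each list
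repeatedly, stopping at segments whose total has a zero coordinate. This
defines two trees in which all split distributions and leaf distributions
are point masses. Neither has a positive level-two node.

Along a list, the $X$ entries are nonincreasing and the $Z$ entries are
nondecreasing. On a segment with positive total, neither sequence is
constant. Its two halves therefore differ both in their $X$-sums and in
their $Z$-sums. Use only the two regions in which the physical coordinate
$Y$ plays the first role. No mixture in an $\eta$ term then contains two
different children, so every local retained quantity is zero.

Per unit mass, the two trees contribute $0$ and $(n/12)\log q$ to $M$. At
$s$, assign one tree to each of the two regions. The region weights can
realize any intermediate contribution, in particular
$(1+\frac13\log V_s)/\tau$. Summing against $\alpha$ proves the identity.
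\end{proof}

\section{Structured examples}
\label{sec:structured}

\subsection{An entropy gap with almost equal marginals}

\begin{proposition}
\label{prop:ladder}
For all sufficiently large $\ell$ there are an integer $L=\Omega(n)$, a
set $\Gamma$ of central shapes with distinct $Z$-labels, and distributions
$\alpha$ on $\Gamma$ and $\rho$ on $D_n$, with rational probabilities of
$O(n)$ bits, such that:
\begin{enumerate}
\item[(a)] Some potential is zero on $\Gamma$ and positive on every other
shape whose three labels occur in $\Gamma$.
\item[(b)] $\rho_Y=\alpha_Y$, $\rho_Z=\alpha_Z$, and
$\|\rho_X-\alpha_X\|_1\leq2^{-L}$. Every label used by $\rho$ occurs in
$\Gamma$.
\item[(c)] Each marginal of $\alpha$ has entropy at least
$\ell-O(\log\ell)$, while $H(\rho)\geq2\ell-O(\log\ell)$ and
$\rho(\Gamma)=o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $L=n/C_0$, where $C_0$ is a sufficiently large fixed power of two. Put
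$T=\ell^2$ and $w=\lfloor L/T\rfloor$.

\emph{The walk.}
Start at $\xi_0=L$ and set $\xi_t=\xi_{t-1}+\zeta_t$. The first $T$ steps
$\zeta_t$ are independent and uniform on $\{-w,\dots,w\}$. The next
$\log(2L)$ steps are
\[
 \zeta_t=\pm\min\{\xi_{t-1},\,2L-\xi_{t-1}\},
\]
with independent fair signs. The walk stays in $[0,2L]$. A step of the
second kind moves $\xi$ to one of $0,2L,2\xi,2\xi-2L$, so after $j$ such
steps the position is divisible by $2^j$. The final position is thus $0$
or $2L$. Its mean is $L$, so each has probability $1/2$.

Summing over all steps, define the measures
\[
 \alpha_0=\sum_t\operatorname{law}(-2\xi_t,\xi_t,\xi_t),\qquad
 \rho_0=\sum_t\operatorname{law}
   (-2\xi_{t-1},\,\xi_{t-1}+\zeta_t,\,\xi_{t-1}-\zeta_t).
\]
Their $Y$- and $Z$-marginals agree because each step is conditionally
symmetric. The difference of their $X$-marginals telescopes. For every
potential, therefore,
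\begin{equation}
 2\langle\rho_0-\alpha_0,g\rangle=2a(-2L)-a(0)-a(-4L)=K_0,
 \label{eq:walk}
\end{equation}
where $K_0$ is the signal of $([-4L,-2L],[-2L,0])$.

\emph{The chain.}
Apply $\log(2L)$ halving moves to this pair, reaching intervals of length
one. Give each of these moves weight $1$. Next perform $L$ rounds, each a
doubling move followed by a halving move. Give both moves of round $j$
weight $2^{-j}$, and let $K_*$ be the resulting signal. Append one more
doubling move, of weight zero. If comparison $e$ has slack $\sigma_e$ and
belongs to a move of weight $\varphi_e$, the formulas for the slack sums
give
\begin{equation}
 K_0+\sum_e\varphi_e\sigma_e=2^{-L}K_*.
 \label{eq:chain}
\end{equation}
Let $\Gamma$ consist of the good triples of all comparisons and the
triples $(-2i,i,i)$ with $0\leq i\leq2L$.

\emph{Placement.}
Group the $X$- and $Y$-labels into blocks. The block $S_0$ consists of the
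$Y$-labels $0,\dots,2L$, and $S_1$ of the even $X$-labels in $[-4L,0]$.
For the $j$th move, $S_{2j}$ consists of the endpoints of its four
auxiliary intervals, and $S_{2j+1}$ is its register, with spacing $d_j$.
Both $S_{2j-1}$ and $S_{2j+1}$ have diameter at most $8d_j$. Put the left
endpoints of the auxiliary intervals $11d_j$ apart. These intervals have
length at most $2d_j$, so any two are at distance more than $8d_j$.

For $i=2,3,\dots$ in turn, translate $S_i$ so that
\[
 \min S_i-\max S_{i-2}
 =1+\max\{\operatorname{diam}S_{i-1},\operatorname{diam}S_{i+1}\},
\]
omitting a block that does not exist. Since $\sum_jd_j=O(L)$, all labels
have size $O(L)$, and \eqref{eq:embed} applies for large $C_0$. The gaps
ensure that $\min S_i+\min S_{i+1}$ exceeds both
$\max S_{i-2}+\max S_{i+1}$ and $\max S_i+\max S_{i-1}$. Consequently,
\begin{quote}
$(*)$ every sum in $S_i+S_{i+1}$ exceeds every sum from any other pair of
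an $X$-block and a $Y$-block with indices at most $i+1$.
\end{quote}
In particular, each $Z$-label of $\Gamma$ lies in $-(S_i+S_{i+1})$ for
exactly one $i$. Call a triple with that label \emph{local} if its other
two labels lie in these two blocks.

Two local triples with the same $Z$-label from move $j$ have $X$-labels,
and hence $Y$-labels, within $8d_j$ of each other. They therefore use the
same auxiliary interval. So the only local triples at this label are its
good triple and its bad triple. It follows that the members of $\Gamma$
have distinct $Z$-labels.

\emph{Proof of (a).}
Define a potential $g_1$ by assigning $3^i$ to the labels in $S_i$, and
$-3^i-3^{i+1}$ to the $Z$-labels in $-(S_i+S_{i+1})$. It vanishes on local
triples. By $(*)$, any other triple on our labels uses a block of index at
least $i+2$, so $g_1\geq3^{i+2}-4\cdot3^i>0$ there.

For a second potential $g_2$, put $a(x)=-x^2/2$ on $S_1$,
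$\lambda_Y(y)=y^2$ on $S_0$, and $\lambda_Z(z)=z^2$ for $0\leq z\leq2L$.
On the local triples at these labels, $g_2=(y-z)^2/2$. Extend $a$ through
the moves so that all comparisons are satisfied, and apply
Lemma~\ref{lem:comparison} to each. Then $g_2$ is zero on $\Gamma$ and
positive on all other local triples. Adding a large multiple of $g_1$ to
$g_2$ proves (a).

\emph{Proof of (b).}
Let $\mathrm{good}_e$ and $\mathrm{bad}_e$ be the counting measures on the
good and bad pairs of comparison $e$. Define
\[
 \alpha=\frac1Z\Bigl(2\alpha_0+\sum_e\varphi_e\,\mathrm{good}_e\Bigr),
 \qquad
 \rho=\frac1Z\Bigl(2\rho_0+\sum_e\varphi_e\,\mathrm{bad}_e\Bigr).
\]
The common normalizing constant is $Z=2T+O(\ell)$. Before normalization,
$(2w+1)^T\,2L\,2^L$ is a common denominator, so all probabilities have
$O(n)$ bits. Equations \eqref{eq:slack}, \eqref{eq:walk}, and
\eqref{eq:chain} give
\[
 \langle\rho-\alpha,g\rangle=2^{-L}K_*/Z
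\]
for every potential. Here $K_*=2a(x)-a(x-1)-a(x+1)$, where $x$ is the
common endpoint of the last weighted output pair. This proves the claims
about the marginals, since $Z\geq4$. Moreover, $\rho_X$ exceeds $\alpha_X$
only at $x$. That label is the upper endpoint of the input $I^+$ of the
appended move, so it occurs in a good triple.

\emph{Proof of (c).}
For $2\leq t\leq T$, the variables $\xi_{t-1}$ and $\zeta_t$ are
independent. Each of them, and also $\xi_t$, has entropy at least
$\log(2w+1)=\ell-O(\log\ell)$. The $t$th triple in $\rho_0$ determines
$(\xi_{t-1},\zeta_t)$, and each coordinate of the $t$th triple in
$\alpha_0$ determines $\xi_t$. These terms have total weight
$2(T-1)/Z=1-O(1/\ell)$. Concavity of entropy gives the stated bounds.
Finally, only steps with $\zeta_t=0$ contribute to $\rho(\Gamma)$, so
$\rho(\Gamma)\leq1/(2w+1)+O(1/\ell)$.
\end{proof}

\subsection{Balanced instances from lists of comparisons}

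Let $\overline\Phi\geq\Phi$ denote \eqref{eq:objective} with the average of
the three roles in place of their minimum.

\begin{proposition}[Simulation]
\label{prop:simulation}
Take a list of $m$ comparisons with endpoints in $\{0,\dots,W\}$, allowing
repetitions, and let $n=2^\ell\geq8000\,mW$. In time polynomial in $n$ one
can construct a stage instance on central shapes, with $|G|=6m$, such that:
\begin{enumerate}
\item[(a)] If some function $a$ satisfies all but at most $v<m$
comparisons, then
\[
 \OPT\geq\log|G|+\log(1-v/m).
\]
\item[(b)] If every $a:\{0,\dots,W\}\to[-b,b]$ leaves at least $v$
comparisons with slack below $1$, then every $\alpha$ on $G$ and every
$b$-bounded $f$ satisfy
\[
 \overline\Phi(\alpha;f)\leq\log|G|-\frac{v}{36m}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Start the auxiliary interval of comparison $e\in\{1,\dots,m\}$ at $3We$.
Different auxiliary intervals are more than $W$ apart. Hence each
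$Z$-label of a comparison forms exactly two triples with the $X$-labels
$0,\dots,W$ and the auxiliary $Y$-labels: its good triple and its bad
triple. All labels have absolute value at most $Q=(3m+2)W$.

Take the three cyclic rotations of this configuration and translate them
by $4Q(t,t,-2t)$ for $t=0,1,3$, respectively. Their label sets are
disjoint in each coordinate. Three labels from these copies can sum to
zero only if $t_1+t_2=2t_3$, which forces $t_1=t_2=t_3$. Thus no new
triples appear. All labels have size at most $25Q\leq n/64$, so
\eqref{eq:embed} applies.

Let $G$ be the set of good triples and $\alpha^\circ$ the uniform
distribution on $G$. Each $s\in G$ has two labels that belong to no other
member of $G$, namely the rotated $Y$- and $Z$-labels. Let $V_s$ be the
number of members containing its remaining label. Then
$\prod_w\alpha^\circ_w(s_w)=V_s/|G|^3$, where $w$ ranges over $X,Y,Z$. It
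follows that
\begin{equation}
 \log|G|-\overline\Phi(\alpha;f)
 =\frac13\Bigl(\sum_w\KL(\alpha_w\|\alpha_w^\circ)
                  +\KL(\alpha\|\pi_f)\Bigr).
 \label{eq:loss}
\end{equation}

For (a), let $\alpha$ be uniform on the good triples of the satisfied
comparisons in all three copies. Its three marginal entropies are equal.
Apply Lemma~\ref{lem:comparison} to these comparisons, and give every
remaining label a sufficiently large value. The resulting potential $g$ is
zero on the support of $\alpha$ and positive elsewhere on $D_n$. Factors
with $\pi_f\propto2^{-tg}$ then have $\widehat P(\alpha;f)\to0$ as
$t\to\infty$. Hence $\Phi$ and $\overline\Phi$ have the same limit. Now use
\eqref{eq:loss} and
\[
 \KL(\alpha_w\|\alpha_w^\circ)\leq\KL(\alpha\|\alpha^\circ)
 \leq-\log(1-v/m).
\]

For (b), write $\hel(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$ and recall that
$\KL\geq\hel^2$. The two private labels of each good triple give
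$\sum_w\hel(\alpha_w,\alpha_w^\circ)^2\geq2\hel(\alpha,\alpha^\circ)^2$.
By Cauchy--Schwarz and the triangle inequality, \eqref{eq:loss} is at
least
\begin{equation}
 \tfrac13\bigl(2\hel(\alpha,\alpha^\circ)^2+\hel(\alpha,\pi_f)^2\bigr)
 \geq\tfrac29\hel(\alpha^\circ,\pi_f)^2.
 \label{eq:hellinger}
\end{equation}

In each copy, let $a$ be minus the logarithm of the factor on its rotated
$X$-labels. At least $v$ comparisons of that copy have slack below $1$.
Fix one of them. Let $x_1,x_2$ and $y_1,y_2$ be the values of
$\sqrt{|G|\pi_f}$ on its good and bad triples. Equation \eqref{eq:slack}
gives $y_1y_2>x_1x_2/\sqrt2$. These four triples therefore contribute
\[
 (x_1-1)^2+(x_2-1)^2+y_1^2+y_2^2
 \geq(x_1-1)^2+(x_2-1)^2+\sqrt2\,x_1x_2\geq\tfrac14
\]
to $|G|\hel(\alpha^\circ,\pi_f)^2$. For the last inequality, either some
$x_i\leq1/2$ or $x_1x_2>1/4$. Different comparisons have disjoint sets of
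triples, so
\[
 \hel(\alpha^\circ,\pi_f)^2\geq\frac{3v}{4|G|}=\frac{v}{8m}.
\]
Substitution in \eqref{eq:hellinger} proves (b).
\end{proof}

Part (a) bounds $\sup\Phi$ from below and part (b) bounds $\overline\Phi$
from above. The deductions that follow thus apply to both objectives.

\section{Verification of the lower bounds}
\label{sec:verification}

\subsection{A fixed distribution}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $\alpha$ and $\rho$ from Proposition~\ref{prop:ladder}. A distribution
with the marginals of $\alpha$ uses only labels of $\Gamma$ and gives
expectation zero to the potential in (a). It is therefore supported on
$\Gamma$, where its $Z$-marginal determines it. So it equals $\alpha$, and
$P(\alpha)=0$. Part (c) gives $R(\alpha)\geq\ell-O(\log\ell)$.

Let $f$ be $2^L$-bounded and put $g=-\log\pi_f$. By (b) and
\eqref{eq:gibbs},
\[
 \langle\alpha,g\rangle\geq\langle\rho,g\rangle-1\geq H(\rho)-1.
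\]
Since $|\Gamma|\leq n+1$, we have $H(\alpha_X)\leq H(\alpha)\leq\log(n+1)$.
Hence
\[
 R(\alpha;f)\leq H(\alpha_X)+H(\alpha)-\langle\alpha,g\rangle
 \leq2\log(n+1)-H(\rho)+1=O(\log\ell).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:array}]
Use the same $\Gamma,\alpha,\rho$. Choose $0\leq\nu(s)\leq1/(10n)$ on
$\Gamma$ so that each $\alpha(s)+\nu(s)$ is a positive multiple of
$1/(10n)$. The total mass $|\nu|$ is at most $1/9$. Put
\[
 N=10n(1+|\nu|),\qquad
 \alpha'=\frac{\alpha+\nu}{1+|\nu|},\qquad
 \rho'=\frac{\rho+\nu}{1+|\nu|}.
\]
Replace each label $x$ in coordinate $w$ by $N\alpha'_w(x)$ copies. These
numbers are integers with sum $N$. Lift $\alpha'$ and $\rho'$ by choosing
copies uniformly and independently; by (b), every label that they use has
a copy. Let $p$ be the average of the two lifts.

The lift of $\alpha'$ has uniform marginals, and the marginals of $p$ are
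within total $\ell_1$ distance $2^{-L}$ of uniform. Jensen's inequality,
applied first to the lift of $\alpha'$ and then to $p$, gives
\[
 \capa(p)\geq\tfrac12,\qquad
 F_p(x,y,z)\geq\exp\bigl(-2^{-L}\|(x,y,z)\|_\infty\bigr).
\]
Now take $(x,y,z)$ to be $-t$ times the lifted components of the potential
in (a). That potential has $\alpha'$-mean zero, so $\bar x+\bar y+\bar z=0$.
As $t\to\infty$, $F_p$ tends to $(1+\rho'(\Gamma))/2$. Since
$\rho'(\Gamma)\leq1/10+o(1)$, we obtain $\capa(p)\leq3/5$ for large $n$.
Accuracy $1/3$ thus requires $F_p\leq14/15$, and hence
$\|(x,y,z)\|_\infty\geq2^L\ln(15/14)$. Finally, $L=\Omega(N)$.
\end{proof}

\subsection{Joint optimization}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $h$ be the binary entropy function, and fix $0<\delta\leq1/2$ with
$h(\sqrt{\delta/2})<1-4\gamma$. Use the acyclic multigraph on $\{0,1\}^k$
from Lemma~\ref{lem:depth}. Give each vertex $u$ a pair $(I_u^+,I_u^-)$ of
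unit intervals on its own labels, with signal $K_u$.

For each edge $u\to u'$, impose eleven comparisons. The first is
$I_u^-\prec I_u^+$. Eight more come from a doubling move on
$(I_u^+,I_u^-)$ followed by a halving move, both with new registers. If
$(J^+,J^-)$ is the output, the last two are $J^+\prec I_{u'}^+$ and
$I_{u'}^-\prec J^-$. Thus $m=11k4^{k-1}$, and we may take $W=O(m)$. Choose
the largest $k$ allowed by Proposition~\ref{prop:simulation}, so that
$k=(1/4-o(1))\ell$.

All comparisons can be satisfied. Process the vertices in topological
order. At each vertex, make $a[I_u^+]$ and $-a[I_u^-]$ sufficiently large,
and then extend $a$ through the outgoing moves. By part (a) of the
proposition, $\OPT\geq\log|G|$.

Now suppose $|a|\leq b=2^{n^\gamma}$. Color each vertex $u$ by
$\lfloor\log\max\{1,K_u\}\rfloor$. As $K_u\leq4b$, there are at most
$3+n^\gamma=2^{(4\gamma+o(1))k}$ colors. For large $\ell$,
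Lemma~\ref{lem:depth} shows that the color fails to increase on more than
a $\delta$ fraction of the edges.

If all eleven comparisons of an edge have slack at least $1$, then
$K_u\geq1$ and $K_{u'}\geq2K_u$, so the color does increase. At least
$\delta m/11$ comparisons therefore have slack below $1$. Part (b) gives
the theorem with $\varepsilon_\gamma=\delta/396$. For $\gamma=1/8$ we may
take $\delta=1/50$, since $h(1/10)<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use the bounded-degree dominating set theorem of Chleb\'ik and
Chleb\'ikov\'a~\cite{cc}, which builds on Trevisan~\cite{trevisan}, in gap
form. For every constant $r$ there is a constant $B$ for which the
following problem is NP-hard: given a graph of maximum degree at most $B$
and an integer $t$, distinguish domination number at most $t$ from
domination number greater than $rt$. Take $r=108$. For a graph on $k$
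vertices we may assume $k/(B+1)\leq t\leq k$, as the other cases are
trivial.

On disjoint sets of labels, introduce a reference unit interval $I_*$ and
a unit interval $I_u$ for each vertex. For each vertex $u$, with closed
neighborhood $\{u_1,\dots,u_d\}$, introduce two further runs
$J_1,\dots,J_d$ and $J'_1,\dots,J'_d$ of consecutive unit intervals. Assign
to $u$ the comparison $I_u\prec I_*$ and the comparisons
\begin{equation}
 J_j\prec I_{u_j},\quad I_*\prec J'_j\quad(1\leq j\leq d),\qquad
 \bigcup_jJ'_j\prec\bigcup_jJ_j.
 \label{eq:domination}
\end{equation}
Then $4k\leq m\leq(2B+4)k$ and $W=O(m)$.
Proposition~\ref{prop:simulation} gives an instance with $n=O(k^2)$.

Suppose a set of at most $t$ vertices dominates the graph. Put $a[I_*]=0$.
Put $a[I_u]=B+1$ on the set and $a[I_u]=-1$ elsewhere. Every closed
neighborhood has $\sum_ja[I_{u_j}]>0$, so the runs can be chosen to satisfy
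\eqref{eq:domination}. At most $t$ comparisons fail. Since $t/m\leq1/4$,
\[
 \OPT\geq\log|G|+\log(1-t/m)\geq\log|G|-2t/m.
\]

Conversely, for any $a$, mark each vertex to which a failed comparison is
assigned. If $u$ is unmarked, \eqref{eq:domination} gives
$\sum_ja[I_{u_j}]>d\,a[I_*]$. Some comparison $I_{u_j}\prec I_*$ then
fails, and $u_j$ is marked. The marked vertices thus dominate the graph.
If the domination number exceeds $108t$, part (b) of the proposition
applies with $v=108t$ and every $b$, giving
\[
 \OPT\leq\log|G|-3t/m.
\]

The two cases differ by at least $t/m\geq1/((B+1)(2B+4))$. Let
$\varepsilon_0$ be one third of this constant. An approximation within
$\varepsilon_0$ separates the cases. A short certificate of an upper bound
within $\varepsilon_0$ would certify the second case of an NP-hard gap
problem, and so imply $\mathrm{NP}=\mathrm{coNP}$.
\end{proof}

\subsection{Scope}

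The results are asymptotic in the recursion level and leave the level-four
certificate of~\cite{zadeh} intact. The distribution in
Theorem~\ref{thm:fixed} is an admissible root for any descendants, but we
do not claim that it is near-optimal for the Coppersmith--Winograd tensor.
Proposition~\ref{prop:cw} confines the root to $G$ and uses specially
chosen descendants that lack Zadeh's complement symmetry.
Theorems~\ref{thm:joint} and~\ref{thm:hard} consequently limit general
procedures for optimizing a stage. They do not exclude an argument that
exploits the particular values of optimal descendants.

\section{Discussion}

The three obstructions have different remedies. The length of the factors
depends on their format. Storing a mantissa and a binary exponent gives
polynomial length by Lemma~\ref{lem:upper}, and the certificates of Dupont
et al.~\cite{dupont} already record logarithmic multipliers. The distance
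to a good solution is unaffected by this change. On the examples of
Theorems~\ref{thm:fixed} and~\ref{thm:joint}, a search that starts from
$f=1$ and takes polynomially bounded steps in $\log f$ needs
superpolynomially many steps. Theorem~\ref{thm:hard} is independent of both
the format and the search method.

Two quantitative questions remain. We do not know whether
Theorem~\ref{thm:joint} extends to $2^{cn}$ bits, or whether the gaps in
Theorems~\ref{thm:joint} and~\ref{thm:hard} can grow with $\ell$.

\paragraph{Computational assistance.}
No step of the proofs depends on a machine calculation.

\appendix
\section{Arithmetic and graph lemmas}

\subsection{Sufficient factor length}

The following bound is essentially a case of \cite[Theorem~4.1]{sv}. We
give a direct proof, which also works by truncation.

\begin{lemma}
\label{lem:upper}
For every $\alpha$ on $D_n$ and $0<\varepsilon\leq1$, there are rational
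factors of $2^{O(n)}\log(2/\varepsilon)$ bits with
$\widehat P(\alpha;f)\leq P(\alpha)+\varepsilon$. Each entry can be written
as $j2^e$ with integers $j,e$ of $O(n+\log(1/\varepsilon))$ bits.
\end{lemma}

\begin{proof}
By duality, choose $f^0$ with error at most $\varepsilon/2$. Put
$g^0=-\log\pi_{f^0}\geq0$ and $\Lambda=\log(8|D_n|/\varepsilon)$. Minimize
$\langle\alpha,g\rangle$ over all potentials satisfying
\[
 g(s)\geq\min\{g^0(s),\Lambda\}\qquad(s\in D_n).
\]
This linear program in $k=3n+3$ variables is feasible and bounded below.
A minimal face of its optimal set is an affine space defined by
independent tight constraints. Choose a point of it supported on the
columns of a nonsingular square submatrix. Each row of that submatrix has
at most three ones, and the right sides lie in $[0,\Lambda]$. Cramer's rule
and Hadamard's inequality bound every coordinate by $k3^{k/2}\Lambda$.

The resulting potential has
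$\langle\alpha,g\rangle\leq\langle\alpha,g^0\rangle$ and
$\sum_s2^{-g(s)}\leq1+\varepsilon/8$. The factors with product $2^{-g}$
therefore have error at most $\varepsilon/2+\log(1+\varepsilon/8)$.
Round their mantissas with relative error at most $\varepsilon/50$. This
adds at most $-6\log(1-\varepsilon/50)$, and the total is below
$\varepsilon$.
\end{proof}

\subsection{Graphs that remain deep}

The next lemma is a version of the known depth-robustness of multiscale
graphs~\cite{egs,schnitger}, with the constants needed above. On
$\{0,1\}^k$, draw $2^{i-1}$ parallel edges $p0s\to p1s'$ for each
$1\leq i\leq k$, each prefix $p$ of length $i-1$, and all suffixes $s,s'$
of length $k-i$. Each $i$ contributes $4^{k-1}$ edges, and every edge
increases the lexicographic order.

\begin{lemma}
\label{lem:depth}
Let $0<\delta\leq1/2$. If an integer coloring with $\chi$ colors strictly
increases along all but at most a $\delta$ fraction of these edges, then
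\[
 \log\chi\geq k\bigl(1-h(\sqrt{\delta/2})\bigr),
\]
where $h$ is the binary entropy function.
\end{lemma}

\begin{proof}
For a prefix $p$, let $\mu_0$ and $\mu_1$ be the color distributions of
uniform extensions of $p0$ and $p1$. Let $\theta_p$ be the total mass of
$\min\{\mu_0,\mu_1\}$. Independent samples from $\mu_0$ and $\mu_1$ both
come from this common part with probability $\theta_p^2$. Given that, the
color fails to increase with probability at least $1/2$, by symmetry.
Averaging over uniform $i$ and $p$ gives $\mathbb E\theta_p^2\leq2\delta$,
and hence $\mathbb E\theta_p/2\leq\sqrt{\delta/2}\leq1/2$.

Let $U$ be a uniform vertex. Given its prefix $p$, the best prediction of
the next bit from the color errs with probability $\theta_p/2$. The chain
rule, Fano's inequality, and concavity give
\[
 k-\log\chi\leq H(U\mid\text{color})
 \leq k\,\mathbb Eh(\theta_p/2)\leq k\,h(\sqrt{\delta/2}).\qedhere
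\]
\end{proof}

\end{document}
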